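# Opening Late on Purpose in a Non-atomic Service Scheduling Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the service scheduling game of Heydaribeni and Savla, a planner who knows the random start time of a service privately tells a continuum of agents when to join an unobservable queue. We ask whether a planner who could always start on time should create this randomness, when it can only postpone the start and the agents pay for the postponement. With a fixed start time, or with public signals only, the social cost is at least twice the first best. Random lateness and private signals together can close almost all of this gap. Let $\varepsilon$ be the normalized weight of being served late, as opposed to waiting in line. As $\varepsilon\to0$, the best ratio to the first best is $\frac{2N}{2N-1}+O(\sqrt\varepsilon)$ with $N$ possible start times, and $1+\frac{4\sqrt6}{3}\sqrt\varepsilon+O(\varepsilon)$ with arbitrarily many. We also find the limiting law of the optimal lateness. For fixed weights, punctuality is optimal if waiting is at most $7.8$ times as costly as late service, and is not optimal if this factor exceeds $(1+\sqrt2)e^{\sqrt2}\approx9.93$. The latter threshold is exact for two start times and a server that does not idle once started.

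## I. Introduction

Information design studies how an informed sender can steer the decisions of others by controlling what they learn [1], [2]. The distribution of the hidden state is usually given. In a service system, however, the state may be a decision of the operator, such as the time at which the doors open. An operator with nothing to hide can then produce something to hide, at a price.

Agents who choose when to join a first-come first-served queue arrive too early [3], [4]. In the fluid model with linear waiting and tardiness costs, the equilibrium costs twice the first best [5]. Known remedies include tolls [3], [6] and other service orders [7]. Information has been studied as a remedy when capacities or travel times are random by nature [8], [9], and together with admission and priority rules in stationary queues [10].

Our starting point is the model of Heydaribeni and Savla [11], in which the start time has a given prior and the planner privately recommends arrival times. They show that full information cannot be improved within certain classes of arrival processes of short duration, and they find other optimal signals numerically. In this paper the planner also chooses the prior. The service can start at time $0$, and any later start is charged to the agents. Should the planner ever be late?

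The answer can be yes. In the first best nobody waits, so every agent would gain a little by coming earlier. On a late day with a slowly growing queue, coming earlier is costly. If agents cannot tell the two kinds of day apart, a few late days sustain the first best on all the others.

The closest earlier idea is due to Rivera, Scarsini and Tomala [12]. In a discrete bottleneck game with a deadline, they use correlated recommendations to approach the social optimum when the penalty for lateness is large. In our game correlation alone achieves nothing, and the planner has to degrade the service itself. We know of no earlier work that optimizes the law of the start time jointly with the signal.

Our contributions are the following. We show that neither instrument helps alone. We locate, within a narrow range of weights, where their combination starts to help. In the regime where waiting dominates, we find the optimal cost for every number of start times, with matching bounds. Except in Theorem 2(iii), the lower bounds cover all arrival densities, including those that exceed capacity or leave the server idle.

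Section II gives the model and Section III treats obedience. Section IV considers each instrument alone, and Section V asks when to be punctual. Section VI contains the asymptotic solution, Section VII an example, and Section VIII concludes. All proofs are in the Appendix.

## II. Problem Formulation

A unit mass of agents needs a service that starts at time $\tau\ge0$. We choose the time unit so that the service rate is $1$. An *arrival process* is a probability density $m$ on $\mathbb R$, with distribution function $M$. An agent who arrives at $t$ is served at
$$S(t)=\tau+M(t)+I(t),\qquad I(t)=\sup_{s\le t}\,(s-\tau-M(s))^+ ,$$
where $I$ is the cumulative idle time. She waits $w(t)=S(t)-t\ge0$.

Write $\sigma=S'=1+w'$. The function $I$ is nondecreasing, $1$-Lipschitz, and constant on intervals where $w>0$. Hence, almost everywhere,
$$\sigma=m\ \text{ on }\{w>0\},\qquad \sigma=1,\ w'=0\ \text{ on }\{w=0\}.\tag{1}$$
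After $\tau$, an interval on which $w>0$ has length at most $1$. In particular, $w$ has arbitrarily large zeros.

Waiting has weight $c_1>0$ and the time of service has weight $c_2>0$. Put
$$c=\frac{c_1}{c_1+c_2},\qquad \varepsilon=1-c,\qquad \kappa=\frac{\varepsilon}{c}=\frac{c_2}{c_1}.$$
The normalized cost of arriving at $t$ is
$$C(t)=c\,w(t)+\varepsilon S(t)=S(t)-ct=w(t)+\varepsilon t .$$
This is the cost in [11] plus $\varepsilon\tau$. The extra term does not affect incentives. It charges the agents for the late start.

A *scheme* is a joint law of $(\tau,m)$ to which the planner commits. The planner draws $(\tau,m)$ and distributes private recommendations according to $m$. As in [11], an agent chooses her arrival time knowing only the scheme and her recommendation. The social cost is
$$J=\mathbb E\int C(t)m(t)\,dt ,$$
and we consider only schemes with $J<\infty$. Since $S\ge\tau+M$,
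$$J\ge\varepsilon\left(\tfrac12+\mathbb E\tau\right).\tag{2}$$
The first best is therefore $\varepsilon/2$, attained by $\tau=0$ and $m=1$ on $[0,1]$.

We call $(\tau,m)$ *non-idling* if $I(\tau+1)=0$, and a scheme non-idling if this holds almost surely. In that case $m$ vanishes after $\tau+1$, the slope $\sigma$ equals $m$ before $\tau+1$ and $1$ afterwards, and
$$\int Cm\,dt=\tau+\tfrac12-c\int t\,m(t)\,dt .\tag{3}$$
If $m\le1$ and $m$ vanishes after $\tau+1$, then $(\tau,m)$ is non-idling. All schemes that we construct are of this kind.

## III. Obedience Condition

**Definition 1.** A scheme is *obedient* if, for almost every $t$, the function $s\mapsto\mathbb E[m(t)C(s)]$ is minimized at $s=t$.

Let $R_N$ be the infimum of $J/(\varepsilon/2)$ over obedient schemes in which $\tau$ takes at most $N$ values. Let $R_\infty$ be the infimum over all obedient schemes.

Our lower bounds come from weak duality, applied to small deviations towards earlier times.

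**Lemma 1.** *Let $\lambda\ge0$ be a measurable function of at most linear growth. Every obedient scheme satisfies $J\ge\mathbb E L_\lambda$, where*
$$L_\lambda=\int\big(C+\lambda(\sigma-c)\big)m\,dt=\int\big(\varepsilon(t+\lambda)+w+\lambda w'\big)m\,dt .$$

A first-order condition alone does not imply obedience, although [11, Lemma 2] states that it does. Arrivals at rate $c$ on an interval that ends before $\tau$ satisfy the condition, yet every agent gains by coming at $\tau$. We therefore check all deviations, mostly through the following class of processes.

Let $\rho\in\{c,1\}$ and let $Z$ be a bounded random variable with mean $\bar Z$. Put $\bar t=\bar Z+1/\rho$, and assume $Z\le\bar t$ and $\bar t\ge1$. The *ramp* $(\rho,Z)$ is the deterministic pair
$$\tau=\bar t-1,\qquad m(t)=\rho\,\Pr(Z\le t)\,\mathbf 1(t\le\bar t).$$

**Lemma 2.** *A ramp is non-idling, and its social cost is*
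$$\varepsilon\tau+\tfrac\varepsilon2+\tfrac c2\operatorname{Var}Z\ \ \text{ if }\rho=1,\qquad \varepsilon\tau+\varepsilon+\tfrac{c^2}2\operatorname{Var}Z\ \ \text{ if }\rho=c .$$
*A scheme supported on ramps is obedient if $\mathbb E[m(t)(m(t)-c)]=0$ for almost every $t$.*

## IV. Punctual Start and Public Signal Extremes

The full information equilibrium for $\tau=0$ has $m=c$ on $(-\kappa,1)$ and costs $\varepsilon$ [11, Theorem 1]. Call a scheme *public* if $m$ is determined by a signal that all agents see, and $m$ is concentrated on best responses given that signal.

**Theorem 1.** *If a scheme is public, or is obedient with deterministic $\tau$, then $J\ge\varepsilon$. In particular, $R_1=2$.*

Any improvement thus needs both a random start and private recommendations.

## V. When Punctuality Is Optimal

**Theorem 2.** *Let $r_*=(1+\sqrt2)e^{\sqrt2}\approx9.93$.*

1. *If $c_1/c_2\le7.8$, every obedient scheme with $\Pr(\tau>0)>0$ has $J>\varepsilon$. Hence $R_\infty=2$.*
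2. *If $c_1/c_2>r_*$, some obedient non-idling scheme with two start times has $J<\varepsilon$. Hence $R_2<2$.*
3. *If $c_1/c_2\le r_*$, every obedient non-idling scheme with at most two start times has $J\ge\varepsilon$.*

We refer to these statements as (i)–(iii). In terms of $c$, punctuality is optimal for $c\le0.886$ and is not optimal for $c\ge0.909$.

## VI. Optimal Lateness

We now let $\varepsilon\to0$, so that standing in line is much worse than being served later.

**Theorem 3 (Finitely many start times).** *For all $c$ and $N$,*
$$R_N\ge1+\frac{c}{2-c}\cdot\frac1{2N-1}.$$
*As $\varepsilon\to0$, uniformly in $N$,*
$$R_N=\frac{2N}{2N-1}+O(\sqrt\varepsilon).$$

The limiting ratios are $2,\frac43,\frac65,\dots$. One alternative start time already removes two thirds of the excess cost. The proof explains the formula: keeping the agent at time $t$ obedient costs about $\varepsilon$ times the distance from $t$ to the nearest possible start time.

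**Theorem 4 (Arbitrary start times).** *As $\varepsilon\to0$,*
$$R_\infty=1+\frac{4\sqrt6}{3}\sqrt\varepsilon+O(\varepsilon).$$
*This is achieved by a scheme that, with probability $1-O(\sqrt\varepsilon)$, starts on time and has no queue at all. Moreover, for any obedient schemes with $J/(\varepsilon/2)=R_\infty+o(\sqrt\varepsilon)$,*
$$\varepsilon^{-1/2}\Pr(\tau\in dt)\ \longrightarrow\ \sqrt{\frac3{2t}}\;\mathbf 1(t\le1)\,dt\qquad\text{vaguely on }(0,\infty).$$

The optimal delays are thus rare but not short. They are spread over the whole length of the service period.

## VII. Numerical Example

Take $c=0.99$ and the scheme in the proof of Theorem 3, with $N=2$ and $\eta=1/4$. Values are rounded.

| Probability | $\tau$ | Arrival rate | Cost |
|---|---|---|---|
| $0.948$ | $0$ | $0.99$ on $(-0.003,\frac13]$; $1$ on $(\frac13,1]$ | $0.00556$ |
| $0.052$ | $0.677$ | $0.2475$ on $(\frac13,\frac23]$; $0.7425$ on $(\frac23,1]$; $0.99$ on $(1,1.677]$ | $0.04399$ |

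The expected cost is $0.00754$, against $0.01$ for the best punctual scheme. Starting late on about one day in twenty saves about a quarter of the social cost, lateness included.

## VIII. Conclusion

When waiting is costly enough, a planner benefits from making its own start time uncertain, and it approaches the first best as waiting becomes dominant. We have not determined whether punctuality is optimal among all schemes for $7.8<c_1/c_2\le r_*$. The exact value of $R_\infty$ for a fixed $c_1/c_2>r_*$ also remains open.

## Appendix

### A. Proof of Lemma 1

Comparing $t$ with $t-h$ gives, for almost every $t$ and all $h>0$,
$$\mathbb E\Big[m(t)\,\frac{S(t)-S(t-h)}h\Big]\le c\,\mathbb E\,m(t).$$
The quotients are nonnegative, so Fatou's lemma yields $\mathbb E[m(t)\sigma(t)]\le c\,\mathbb E\,m(t)$ almost everywhere. Since $|t|\le S+w$ and $J<\infty$, we have $\mathbb E\int|t|m<\infty$. Therefore
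$$\mathbb E\int\lambda\sigma m\le c\,\mathbb E\int\lambda m<\infty,$$
which proves the lemma. ∎

Taking $\lambda=1+|t|$ shows that $\int(1+|t|)(1+\sigma)m<\infty$ almost surely. This justifies splitting the integrals below.

### B. Proof of Lemma 2

The mass of a ramp is $\rho(\bar t-\bar Z)=1$. It is non-idling because $m\le1$ and $m$ vanishes after $\tau+1$. Also,
$$\int t\,m=\frac\rho2\big(\bar t^{\,2}-\bar Z^2-\operatorname{Var}Z\big)=\tau+1-\frac1{2\rho}-\frac\rho2\operatorname{Var}Z ,$$
and (3) gives the cost.

The slope $\sigma$ of a ramp is nondecreasing, so $C(s)-C(t)\ge(\sigma(t)-c)(s-t)$ for all $s$. Multiply by $m(t)$, use $m\sigma=m^2$, and take expectations. This gives obedience. ∎

### C. Proof of Theorem 1

We first prove a bound that also serves for Theorem 2. Use the time scale $x=ct+\varepsilon$, and put $d=c\tau$, so that $t=\tau+1$ corresponds to $x=1+d$.

Let $\Lambda\ge0$ have at most linear growth, with $\Lambda(x)=x^+$ for $x\le1$. Set $\lambda(t)=\Lambda(ct+\varepsilon)/c$. For $k\ge0$ define, with $0/0=0$,
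$$H(x)=\frac{\big((x+\Lambda(x)-2k)^+\big)^2}{4\Lambda(x)},\qquad \Psi(d,k)=2k-d-\tfrac12+\int_0^{1+d}H\,dx .$$
For $k\le1$, writing $\ell=\ln(1/k)$, direct integration over $[0,1]$ gives
$$\Psi(d,k)=k^2\big(\tfrac32+\ell\big)-d+\int_1^{1+d}H\,dx ,\tag{4}$$
where the first term is $0$ at $k=0$.

**Lemma 3.** *Suppose that $(\tau,m)$ is non-idling, or that $\Lambda=1$ on $[1,\infty)$. Then $L_\lambda\ge\varepsilon+\kappa d-\Psi(d,k)$ for every $k\ge0$.*

*Proof.* Remove the idle time by setting $\varphi=t-I=\tau+M-w$. This function is nondecreasing and at most $\tau+1$. By (1), $m=\sigma\varphi'$ almost everywhere. Let
$$\tilde L=\int\big(\varepsilon(\varphi+\lambda(\varphi))+w+\lambda(\varphi)w'\big)m\,dt .$$

We claim that $L_\lambda\ge\tilde L$. In the non-idling case $\varphi(t)=t$ wherever $m>0$, so the two are equal. In the other case $\lambda$ is nondecreasing, and concave on $[0,\infty)$. With $\delta=\lambda(t)-\lambda(\varphi(t))\ge0$,
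$$L_\lambda-\tilde L=\varepsilon\int(I+\delta)m\,dt+\int_{\{w>0\}}\delta\,(w'+w'^2)\,dt .$$
On the unbounded component of $\{w>0\}$ we have $\delta=0$. On any other component, $I$ is constant and $\varphi\ge0$, so $\delta$ is nonincreasing by concavity. There $w$ vanishes at both ends, and $\int\delta w'=-\int\delta'w\ge0$. The claim follows.

Now put $x=c\varphi+\varepsilon$ and $y=\sigma/c$, so that $m\,dt=y\,x'\,dt$. Since $\varepsilon\varphi+w=\tau+M-c\varphi$,
$$\tilde L=\tau+\tfrac12+\varepsilon-2k-\int\big[(x+\Lambda(x)-2k)y-\Lambda(x)y^2\big]x'\,dt .$$
The bracket is at most $H(x)$, which is nonnegative and vanishes for $x\le0$. Also $x\le1+d$ and $\tau=d+\kappa d$. This gives the bound. ∎

Translating a scheme earlier by $h$ preserves obedience and lowers $J$ by $\varepsilon h$. So whenever $\tau$ takes finitely many values, we may assume that the smallest is $0$. For $\tau\equiv0$, take $\Lambda=1$ on $[1,\infty)$. Since $\Psi(0,0)=0$, Lemmas 1 and 3 give $J\ge\varepsilon$.

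For a public scheme, condition on the signal. The expected cost is then the same at $m$-almost every $t$. It is at least $\varepsilon M(t)$, and $M$ has $m$-essential supremum $1$. Hence it is at least $\varepsilon$. ∎

### D. Proof of Theorem 2

**(i)** Take $\Lambda=1$ on $[1,\infty)$. Since $\kappa>0.128$, it suffices by Lemmas 1 and 3 to find, for every $d\ge0$, some $k$ with $\Psi(d,k)\le0.1275\,d$.

For $d\ge2$, the choice $k=d/2$ gives $\Psi=1/6$, which is enough. For $k\le1$, formula (4) reads
$$\Psi=k^2\big(\tfrac32+\ell\big)-d+\tfrac23\big(v^3-(1-k)^3\big),\qquad v=1-k+\tfrac d2 .$$
Put $g(k)=k(k-1+\ell)\ge0$. Then $\partial_k\Psi=2(1+g-v^2)$ and $\partial_d\Psi=v^2-1$. So $\partial_k\Psi$ vanishes along the curve
$$d(k)=2\big(\sqrt{1+g(k)}-1+k\big).$$
Because $g'=2k-2+\ell>-1$, the function $d(k)$ increases from $0$ to $2$ on $[0,1]$. Define $\Phi(d(k))=\Psi(d(k),k)$. Then $\Phi(0)=0$ and $\Phi'(d(k))=g(k)$.

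The function $g'$ decreases on $(0,\frac12)$ and increases to $0$ on $(\frac12,1)$. Also $g'(0.2)>0>g'(0.4)$. Hence $\Phi$ is convex on $[0,d_1]$ and concave on $[d_1,2]$, where $0.4\le d(0.2)<d_1<d(0.4)$.

At $k=0.4$ we have $g=0.12651\ldots$, $d=0.92274\ldots$ and $\Phi=0.11696\ldots$. The tangent at this point gives
$$\Phi(d)\le0.1266\,d+0.0003\le0.1275\,d\qquad\text{on }[d_1,2].$$
Convexity and $\Phi(0)=0$ extend the last bound to $[0,d_1]$.

**(iii)** Let the start times be $0$ and $d/c>0$. For a $k$ chosen below, take $\Lambda(x)=(x-2k)^+$ for $x>1$. Then $H=\Lambda$ for $x>1$. At the start time $0$, Lemma 3 with parameter $0$ in place of $k$ gives $L_\lambda\ge\varepsilon$. Since $\kappa\ge1/r_*$, it remains to choose $k$ with $\Psi(d,k)\le d/r_*$.

Let $d_0=(1+\ln2)/2$. If $d\le d_0$, choose $k\le\frac12$ with $d=k(1+\ell)$. Then (4) gives
$$\frac{\Psi}{d}=\frac{k^2\ell^2}{2d}=\frac{\ell^2e^{-\ell}}{2(1+\ell)}\le\frac1{r_*},$$
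the maximum being attained at $\ell=\sqrt2$. If $d\ge d_0$, choose $2k=1+d-d_0$. Then
$$\Psi=\tfrac12-d_0+\tfrac12d_0^2+\int_0^1\frac{((x-k)^+)^2}{x}\,dx .$$
This is nonincreasing in $d$, so it is at most $d_0/r_*\le d/r_*$.

**(ii)** Let $\ell=\sqrt2$, $k=e^{-\ell}$ and $d=k(1+\ell)$. Use the start times $0$ and $d/c$, with odds $1:p$ for a small $p>0$. The arrival processes are $m_i(t)=c\,y_i(x)$, defined as follows.

- On the late day, $y_1=(1-k/x)^+$ on $(0,1]$ and $y_1=1$ on $(1,1+d]$.
- On the punctual day, $y_0\ge1$ solves $y_0(y_0-1)=p\,y_1(1-y_1)$ on $(x_p,1]$. Here $x_p=O(p)$ is chosen to make the mass $1$.

Both vanish elsewhere, and $y_1$ has mass $1-k-k\ell+d=1$. For small $p$ we have $x_p<k$ and $y_0\le1/c$, so the scheme is non-idling.

The ratio $u=y_1/y_0$ is nondecreasing on $(x_p,1+d]$. Indeed, on $(x_p,1]$ we have $y_1=1-(1-u)/(1+pu^2)$, which increases with $u\in[0,1)$, and beyond $1$ the ratio is infinite.

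Write $z_i=\sigma_i/c$. For an agent who is told $x$, the derivative of the expected cost at $s$ has the sign of
$$\Gamma(x,s)=y_0(x)\big(z_0(s)-1\big)+p\,y_1(x)\big(z_1(s)-1\big).$$
Obedience follows if $\Gamma\le0$ for $s<x$ and $\Gamma\ge0$ for $s>x$. There are three cases.

- If $s<k$, then $\Gamma\le0$. If moreover $x<s$, then $y_1(x)=0$ and $z_0(s)=1$, so $\Gamma=0$.
- If $k<s<1$, then $z_0(s)>1>z_1(s)$ and $\Gamma(s,s)=0$. Monotonicity of $u$ gives the required signs.
- If $s>1$, then $\Gamma\ge0$. If moreover $x>s$, then $y_0(x)=0$ and $z_1(s)=1$, so $\Gamma=0$.

On its support, $y_0=1+p\,y_1(1-y_1)+O(p^2)$. On $(k,1]$, we have $2y_1-y_1^2=1-k^2/x^2$. So (3) gives
$$(1+p)(J-\varepsilon)=p\Big[\kappa d+\tfrac12-\tfrac{d^2}2-\int_k^1\Big(x-\frac{k^2}x\Big)dx\Big]+O(p^2)=p\,d\Big(\kappa-\frac1{r_*}\Big)+O(p^2).$$
This is negative for small $p$. ∎

### E. Proof of Theorem 3

*Lower bound.* Suppose that $\lambda\ge0$ is $a$-Lipschitz with $a\le1$, and that $\beta\le c-\varepsilon a$. The function $G(t)=t+\lambda(t)$ is nondecreasing, and $G(t)\ge G(S(t))-(1+a)w(t)$. Using $S\ge\tau+M$ and (1), we obtain
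$$L_\lambda\ge\varepsilon\int_\tau^{\tau+1}G(s)\,ds+Q,\qquad Q=\int(\beta w+\lambda w')\,\sigma\,dt .\tag{5}$$

Let $\mathcal T$ be the set of start times, with $0\in\mathcal T$. Take $a=c/(2-c)$, $\beta=c-\varepsilon a=a$ and $\lambda(t)=a\operatorname{dist}(t,\mathcal T)$. We show that $Q\ge0$.

For $t<\tau$ we have $\lambda\le a(\tau-t)$, $w=\tau-t+M$ and $w'\ge-1$. So the integrand of $Q$ is at least $aMm$, and this range contributes at least $a\,w(\tau)^2/2$.

For $t>\tau$, the integrand is at least $aw+aww'+\lambda w'$. Integrate up to a zero $T$ of $w$. Since $\lambda(\tau)=0$, the result is
$$\int_\tau^T(a-\lambda')w\,dt-\frac a2w(\tau)^2\ge-\frac a2w(\tau)^2 .$$
Letting $T\to\infty$ gives $Q\ge0$.

Put $\Delta=1/(2N-1)$. The points of $[0,1]$ within distance $s$ of $\mathcal T$ have measure at most $s/\Delta$. Therefore $\int_0^1\operatorname{dist}(t,\mathcal T)\,dt\ge\Delta/2$. By (5) and the monotonicity of $G$,
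$$J\ge\varepsilon\int_0^1G\ge\frac\varepsilon2(1+a\Delta).$$
This is the stated bound, and $a\ge1-2\varepsilon$.

*Upper bound.* Let $0<\eta\le\frac12$, and mix the following ramps with probabilities proportional to their weights.

- With weight $1$, use $(1,Z_0)$. Here $Z_0=-\kappa\Delta$ with probability $c$, and $Z_0=\Delta$ otherwise. This ramp has $\tau=0$ and $\operatorname{Var}Z_0=\kappa\Delta^2$.
- For $j=1,\dots,N-1$, with weight $p=\varepsilon/(c^2\eta(1-\eta))$, use $(c,Z_j)$. Here $Z_j$ equals each of $(2j\pm1)\Delta$ with probability $\eta$, and $2j\Delta$ otherwise. This ramp has $\tau=2j\Delta+\kappa$ and $\operatorname{Var}Z_j=2\eta\Delta^2$.

Outside $[\Delta,1]$, all rates are $0$ or $c$. At almost every $t\in[\Delta,1]$, the first ramp contributes $\varepsilon$ to the weighted sum of $m(m-c)$. Exactly one other ramp has a rate outside $\{0,c\}$, and it contributes $-pc^2\eta(1-\eta)=-\varepsilon$. By Lemma 2 the scheme is obedient.

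The total weight is at least $1$, so Lemma 2 also gives
$$J-\frac\varepsilon2\le\frac{\varepsilon\Delta^2}2+(N-1)\,p\,\big(c^2\eta\Delta^2+O(\varepsilon)\big).$$
Hence $R_N\le1+\Delta/(1-\eta)+O(N\varepsilon/\eta)$. If $N\sqrt\varepsilon\le\frac12$, the choice $\eta=N\sqrt\varepsilon$ gives $R_N\le1+\Delta+O(\sqrt\varepsilon)$. For larger $N$, use only $\lfloor1/(2\sqrt\varepsilon)\rfloor$ start times, which gives $R_N\le1+O(\sqrt\varepsilon)$. ∎

### F. Proof of Theorem 4

Let $\varepsilon$ be small and $\beta=1-2\varepsilon$.

**Lemma 4.** *Let $\lambda\ge0$ be nondecreasing and $(\beta/2)$-Lipschitz. Put $\alpha=\alpha(\tau)=\beta-\operatorname{ess\,sup}_{s\ge\tau}\lambda'(s)$. Then*
$$L_\lambda\ge\frac\varepsilon2+\varepsilon\int_0^1\lambda\,dt+\varepsilon\tau-\frac{\lambda(\tau)^2}{6\alpha}.$$

*Proof.* By (5) and the monotonicity of $\lambda$, it suffices to show $Q\ge-\lambda(\tau)^2/(6\alpha)$. Define
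$$V(l,w)=\int_0^w\big((\sqrt l-\sqrt{\alpha v})^+\big)^2dv .$$
This function is $C^1$ and satisfies $0\le V_l\le w$. Also $V(l,0)=0$, and $V(l,w)=l^2/(6\alpha)$ for $w\ge l/\alpha$.

Fix $t$, and put $l=\lambda(S(t))$, $b=\alpha w(t)$ and $q=V_w=((\sqrt l-\sqrt b)^+)^2$. We claim that
$$(b+\lambda(t)u)(1+u)\ge qu\qquad\text{for all }u\ge-1 .\tag{6}$$
Since $\alpha\ge\beta/2$, the function $\lambda$ is $\alpha$-Lipschitz, so $q\le(l-b)^+\le\lambda(t)$. This proves (6) for $u\ge0$.

For $u<0$, use $\lambda(t)\le l$ to bound the left side below by $(b+lu)(1+u)$. If $b>l$, this is nonnegative and $q=0$. If $b\le l$, then
$$(b+lu)(1+u)-qu=(\sqrt b+u\sqrt l)^2\ge0 .$$
So (6) holds.

Apply (6) with $u=w'(t)$. Since $S\ge\tau$, almost everywhere
$$\frac d{dt}V\big(\lambda(S),w\big)\le(\beta-\alpha)w\sigma+qw'\le(\beta w+\lambda w')\sigma .$$
As $t\to-\infty$ we have $S\to\tau$ and $w\to\infty$, so $V\to\lambda(\tau)^2/(6\alpha)$. Integrating up to arbitrarily large zeros of $w$ completes the proof. ∎

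*Lower bound.* Take
$$\lambda_0(t)=\sqrt{6\beta\varepsilon t^++81\varepsilon^2}-9\varepsilon .$$
For $t>0$, the derivative $\lambda_0'=3\beta\varepsilon/(\lambda_0+9\varepsilon)$ is decreasing and at most $\beta/3$. With $l=\lambda_0(\tau)$, we therefore have $\alpha_0=\beta(l+6\varepsilon)/(l+9\varepsilon)$. Also $l(l+18\varepsilon)=6\beta\varepsilon\tau$. Hence
$$\frac{l^2}{6\alpha_0}\le\frac{l(l+3\varepsilon)}{6\beta}\le\varepsilon\tau .\tag{7}$$
Lemmas 1 and 4 now give
$$J\ge\frac\varepsilon2+\varepsilon\int_0^1\lambda_0\ge\frac\varepsilon2+\frac{2\sqrt{6\beta}}3\,\varepsilon^{3/2}-9\varepsilon^2 .$$

*Upper bound.* Let $K=(6\varepsilon)^{-1/2}$ and $\psi(s)=\min\{6\varepsilon(s^+)^2,1\}$, and let $U$ be uniform on $[0,1]$. For $\xi\le K$, consider the ramp $(1,Z_\xi)$ with $Z_\xi=\psi(\xi+U)$. It starts at $\tau_\xi=\bar Z_\xi\in[0,1]$. For $\xi\le-1$ it is the first best. On $(0,1)$ its rate is
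$$m_\xi(t)=\min\{(K\sqrt t-\xi)^+,1\}.$$

Draw $\xi$ with density $\gamma e^{\gamma(\xi-K)}$ on $(-\infty,K]$. For $t\in(0,1)$,
$$\mathbb E[m_\xi(m_\xi-c)]=e^{\gamma K(\sqrt t-1)}F(\gamma),\qquad F(\gamma)=\varepsilon e^{-\gamma}+\gamma\int_0^1e^{-\gamma u}u(u-c)\,du .$$
Since $F(\gamma)=\varepsilon-\gamma/6+O(\varepsilon\gamma+\gamma^2)$, there is a root $\gamma=6\varepsilon+O(\varepsilon^2)$. Fix this root. The condition of Lemma 2 then holds for $t<1$.

For $t>1$, the same expectation equals $D(t)=\varepsilon\Pr(1+\tau_\xi\ge t)$. This is nonincreasing, vanishes after $2$, and is at most $\bar D=\varepsilon\gamma(K+1)=O(\varepsilon^{3/2})$. We cancel it with further ramps.

Split $(1,2]$ into $n=\lceil\varepsilon^{-1/2}\rceil$ equal cells. For each cell, add a ramp with $\rho=c$ and weight $p=4\bar D/c^2$, the family above having total weight $1$. Its rate is $0$ before the cell, $c\,\nu(t)$ on the cell, and $c$ afterwards until its mass is exhausted. Here $\nu(t)\in[\frac12,1]$ solves
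$$pc^2\nu(1-\nu)=D(t).$$
The function $\nu$ is nondecreasing, so this is indeed a ramp, with $Z$ in the closed cell. After normalizing the weights, Lemma 2 shows that the scheme is obedient.

Each added ramp costs $O(\varepsilon+n^{-2})=O(\varepsilon)$, and their total weight is $np=O(\varepsilon)$. Together they add $O(\varepsilon^2)$ to $J$.

For the main family, put $y=\xi+1\in[0,K+1]$. Then $\tau_\xi\le6\varepsilon y^2$. The function $\psi$ is $12\varepsilon y$-Lipschitz on $(-\infty,y]$, so $\operatorname{Var}Z_\xi\le12\varepsilon^2y^2$. By Lemma 2, the ramp exceeds the first best by at most $12\varepsilon^2y^2$. The density of $\xi$ is at most $\gamma$, so
$$J-\frac\varepsilon2\le4\gamma\varepsilon^2(K+1)^3+O(\varepsilon^2)=\frac{2\sqrt6}3\,\varepsilon^{3/2}+O(\varepsilon^2).$$
This matches the lower bound. The first best is played with probability at least $1-\gamma(K+1)-np=1-O(\sqrt\varepsilon)$.

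*The law of the lateness.* Consider obedient schemes with $J=\frac\varepsilon2+\frac{2\sqrt6}3\varepsilon^{3/2}+o(\varepsilon^{3/2})$. By (2), $\mathbb E\tau=O(\sqrt\varepsilon)$.

Fix $f\in C_c^1((0,\infty))$ and let $\lambda=\lambda_0+\eta\sqrt\varepsilon f$. On the support of $f$, the derivative $\lambda_0'$ is of exact order $\sqrt\varepsilon$. So Lemma 4 applies to $\lambda$ for all small $|\eta|$ and $\varepsilon$, with $\alpha\ge\alpha_0-O(\sqrt\varepsilon)$.

On that support we also have $\lambda_0=\sqrt{6\varepsilon t}+O(\varepsilon)$ and $\alpha_0=1-O(\sqrt\varepsilon)$. Together with (7), this gives for all $\tau\ge0$
$$\frac{\lambda(\tau)^2}{6\alpha}\le\varepsilon\tau+\eta\varepsilon f(\tau)\sqrt{2\tau/3}+O(\eta^2\varepsilon\tau)+O(\varepsilon^{3/2}\tau),$$
with constants depending only on $f$. Insert this in Lemma 4, take expectations, and divide by $\varepsilon^{3/2}$:
$$\eta\Big(\int_0^1f\,dt-\varepsilon^{-1/2}\,\mathbb E\big[f(\tau)\sqrt{2\tau/3}\,\big]\Big)\le O(\eta^2)+o(1).$$
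Let $\varepsilon\to0$, and then let $\eta\to0$ from each side. The expression in parentheses tends to $0$ for every such $f$, which is the stated vague convergence. ∎

## References

[1] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[2] D. Bergemann and S. Morris, "Bayes correlated equilibrium and the comparison of information structures in games," *Theoretical Economics*, vol. 11, 2016.

[3] W. S. Vickrey, "Congestion theory and transport investment," *American Economic Review*, vol. 59, 1969.

[4] M. Haviv and L. Ravner, "A survey of queueing systems with strategic timing of arrivals," *Queueing Systems*, vol. 99, 2021.

[5] R. Jain, S. Juneja, and N. Shimkin, "The concert queueing game: To wait or to be late," *Discrete Event Dynamic Systems*, vol. 21, 2011.

[6] C.-H. Laih, "Queueing at a bottleneck with single- and multi-step tolls," *Transportation Research Part A*, vol. 28, 1994.

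[7] T. T. Platz and L. P. Østerdal, "The curse of the first-in–first-out queue discipline," *Games and Economic Behavior*, vol. 104, 2017.

[8] R. Arnott, A. de Palma, and R. Lindsey, "Information and time-of-usage decisions in the bottleneck model with stochastic capacity and demand," *European Economic Review*, vol. 43, 1999.

[9] S. M. Griesbach, M. Klimm, P. Warode, and T. Ziemke, "Optimizing throughput and makespan of queuing systems by information design," in *Proc. ESA*, 2024.

[10] Y.-K. Che and O. Tercieux, "Optimal queue design," arXiv:2307.07746.

[11] N. Heydaribeni and K. Savla, "Information design for a non-atomic service scheduling game," arXiv:2110.00090, 2021.

[12] T. J. Rivera, M. Scarsini, and T. Tomala, "Efficiency of correlation in a bottleneck game," HEC Paris Research Paper 1289, 2018.
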